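# Small Working Sets Can Be Exponentially Slow for Multi-Category Kernel Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far Sequential Minimal Optimization for two-category kernel logistic regression can be extended to $k\ge3$ categories with unregularized biases. For fixed $k$ and every large regularization parameter $C$, we construct $2k$ bounded examples on which every sequence of exact minimizations over fewer than $k$ examples, started from zero dual variables, needs $\exp(\Omega(\sqrt C))$ steps to reach a fixed dual accuracy. The bound holds for all selection rules, and the order of the exponent is tight. With the best working sets of $k$ examples, $O(C)$ steps suffice. For fixed $k$ and arbitrary data, we also determine, up to polynomial factors, the number of optimally chosen pair updates needed to halve the dual error from the worst start near the optimum. It is the exponential of the longest lifetime of a one-dimensional hole in a simplicial complex defined by the fitted probabilities.

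**Keywords:** multi-category classification, logistic regression, SMO algorithm, lower bounds, persistent homology

## 1. Introduction

Keerthi et al. (2005) train two-category kernel logistic regression by Sequential Minimal Optimization (SMO), which optimizes the dual over two examples at a time. They leave the multi-category problem for later work. The prospects for an extension look good. The dual solution lies in the interior of the feasible set, so a point that cannot be improved on any pair of examples is optimal, whatever the number of classes. In this paper we show that exact pair updates can nevertheless be exponentially slow with three classes, and that no choice of pairs avoids this.

Let $\{(x_i,y_i)\}_{i=1}^m$ be a training set with labels in $\{1,\dots,k\}$, $k\ge2$, in which every class occurs. Let $z_i$ be the feature vector of $x_i$, so that $K(x_i,x_j)=z_i\cdot z_j$. The model and the training problem are

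$$\mathrm{Prob}(c\mid x_i)=\frac{e^{w_c\cdot z_i-b_c}}{\sum_{c'}e^{w_{c'}\cdot z_i-b_{c'}}},\tag{1.1}$$

$$\min_{w,b}\ E(w,b)=\frac12\sum_c\|w_c\|^2-C\sum_i\log \mathrm{Prob}(y_i\mid x_i).\tag{1.2}$$

Put $\kappa=C\max_iK(x_i,x_i)$. An *exact $q$-step* minimizes the dual of (1.2) over all variables belonging to at most $q$ examples. We count steps and charge nothing for selecting them. There are three main results.

1. The best $k$-step removes at least a fraction $1/(mk(1+\kappa))$ of the dual error. From zero dual variables, the best 2-steps also converge linearly, with a bound that is exponential in $\sqrt{\kappa m\log k}$ (Theorem 1).
2. For fixed $k\ge3$ and large $C$, there are $2k$ bounded examples on which every sequence of exact $(k-1)$-steps from zero needs $\exp(\Omega(\sqrt C))$ steps to reach a fixed accuracy (Theorem 2). So $k$ is the smallest working set size for which exact minimization can have a polynomial iteration bound.
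3. For fixed $k$, halving the error from the worst start near the optimum takes $e^{\ell_q}$ optimally chosen $q$-steps, up to factors polynomial in $m$ and $1+\kappa$. Here $\ell_q$ depends only on the fitted probabilities, and $\ell_2$ is the length of the longest bar in a persistent homology barcode (Theorem 3). For $2\le q<k$ and large $\kappa m$, with $m$ a multiple of $2k$, the largest possible $\ell_q$ has order $\sqrt{\kappa m}$ (Theorem 4).

Zhu and Hastie (2004) gave a multi-category version of the SMO algorithm, and Consolo et al. (2025) added second order selection to the two-category version. Without biases, the dual can be solved one example at a time (Yu et al., 2011). For multi-category Support Vector Machines, the equality constraints that come with biases are known to complicate working set selection (Hsu & Lin, 2002). List and Simon (2007) and Tseng and Yun (2009) obtain rates with working sets whose size grows with the number of constraints. Part 1 of Theorem 1 combines their decomposition argument with the step size argument of Shalev-Shwartz and Zhang (2013), and is included for contrast with the lower bound.

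The closest work we know is by Bonafini and Schmitzer (2021), on entropic optimal transport with a given cost and fixed alternating blocks. They prove a linear rate that deteriorates exponentially as the regularization vanishes, and support it with numerical worst-case examples. Our lower bound must hold for all sequences of blocks. It also has no given cost to rely on: the weights are zero at the start, so the obstacle has to be created by the algorithm's own progress.

Section 2 states the dual, and Section 3 describes the steps that we allow. Upper bounds are given in Section 4 and the lower bound in Section 5. Section 6 treats the local rate on an arbitrary training set. Section 7 concludes.

## 2. Dual formulation

Matrices carry the Frobenius inner product. Call an $m\times k$ matrix a *circulation* if all its row and column sums vanish. Let $Y_{ic}=1$ if $y_i=c$, and $Y_{ic}=0$ otherwise. Define

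$$(LX)_c=\sqrt C\sum_iX_{ic}z_i,\qquad w(P)=\sqrt C\,L(Y-P).$$

After division by $C$, the dual of (1.2) is

$$\min_P\ f(P)=\frac12\|L(P-Y)\|^2+\sum_{i,c}P_{ic}\log P_{ic},\tag{2.1}$$

where $P\ge0$ and $P-Y$ is a circulation. The column constraints come from the biases. The usual dual variables are $\alpha=C(Y-P)$, so $\alpha=0$ corresponds to $P=Y$, where $f=0$. For $k=2$, (2.1) is a rescaling of the dual of Keerthi et al. (2005).

Let $p_{ic}$ denote the probabilities (1.1) at $(w,b)$. For feasible $P$ we have $\langle w,w(P)\rangle=C\sum_{i,c}(Y-P)_{ic}\log p_{ic}$, and hence

$$\frac{E(w,b)}C+f(P)=\frac{\|w-w(P)\|^2}{2C}+\sum_{i,c}P_{ic}\log\frac{P_{ic}}{p_{ic}}.\tag{2.2}$$

Both terms on the right are nonnegative.

The function $f$ has a unique minimizer $P^\star$, with value $f^\star$. All entries of $P^\star$ are positive, because a positive feasible matrix exists and $p\log p$ has slope $-\infty$ at $0$. Since

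$$\frac{\partial f}{\partial P_{ic}}=-w_c(P)\cdot z_i+\log P_{ic}+1,\tag{2.3}$$

the Lagrange conditions say that $P^\star$ is given by (1.1) with $w^\star=w(P^\star)$ and some $b^\star$. By (2.2), this pair solves (1.2).

The entropy term in (2.1) is at least $-m\log k$. Therefore $f(P)\le0$ implies

$$f(P)-f^\star\le m\log k,\qquad \|w(P)\|\max_i\|z_i\|\le\sqrt{2\kappa m\log k}.\tag{2.4}$$

*Remark 1.* The entropy term is strongly convex with modulus 2 on the feasible set. Indeed, if $p$ is a positive probability vector and $\sum_cu_c=0$, then $\sum_cu_c^2/p_c\ge\|u\|_1^2\ge2\|u\|^2$.

## 3. Working sets and cycles

Take distinct rows $i_1,\dots,i_n$ and distinct columns $c_1,\dots,c_n$, where $2\le n\le k$, and put $c_{n+1}=c_1$. The matrix $\Gamma$ with $+1$ at each $(i_a,c_a)$, $-1$ at each $(i_a,c_{a+1})$ and zeros elsewhere is called a *cycle*. It satisfies

$$\|L\Gamma\|^2\le4n\kappa=2\kappa\|\Gamma\|^2.\tag{3.1}$$

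Every circulation has a *conformal decomposition*

$$X=\sum_j\lambda_j\Gamma_j,\qquad\lambda_j>0,\tag{3.2}$$

into at most $mk$ cycles, in which each nonzero entry of each $\Gamma_j$ has the sign of the corresponding entry of $X$. This is the standard flow decomposition: follow positive and negative entries alternately until a cycle closes, subtract the largest multiple that reverses no sign, and repeat. In particular, $\sum_j\lambda_j|(\Gamma_j)_{ic}|=|X_{ic}|$.

Our lower bound covers more than exact steps. Call a move between feasible points $P$ and $P'$ an *admissible $q$-step* if it changes at most $q$ rows, satisfies $f(P')\le f(P)$, and $P'-P$ has a conformal decomposition with

$$\langle\nabla f(P'),\Gamma_j\rangle\le1\quad\forall j.\tag{3.3}$$

Only the entries on $\Gamma_j$ enter (3.3), and they are required to be positive in $P'$.

*Remark 2.* Exact minimization over any set of variables within $q$ rows is admissible. In that case $P'-t\Gamma_j$ is feasible for the subproblem when $0\le t\le\lambda_j$, so the entries of $P'$ on $\Gamma_j$ are positive and the left side of (3.3) is at most 0. A descent step along one cycle with at most $q$ rows is also admissible if it stops short of the minimizer, or ends at a slope of at most 1.

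## 4. Upper bounds

We first record what can be achieved by taking the step of largest gain.

**Theorem 1.** *Let $P'$ be obtained from $P$ by an exact $q$-step that decreases $f$ most. Then $f(P')-f^\star\le(1-1/N)(f(P)-f^\star)$, where*

1. *$N=mk(1+\kappa)$ if $q\ge k$;*
2. *$N=300\,m^2k^2(1+\kappa)\exp(4\sqrt{\kappa m\log k})$ if $q\ge2$ and $f(P)\le0$.*

**Proof:** Write $\Delta=f(P)-f^\star$, and let $Q$ and $G$ be the quadratic and entropy terms of $f$.

For part 1, decompose $X=P^\star-P$ as in (3.2) and let $0\le t\le1$. By (3.1) and convexity,

$$\sum_j[Q(P+t\lambda_j\Gamma_j)-Q(P)]\le t[Q(P^\star)-Q(P)]+t^2\kappa\|X\|^2.$$

The increments of a convex function of one variable are superadditive over displacements of one sign. With Remark 1, this gives

$$\sum_j[G(P+t\lambda_j\Gamma_j)-G(P)]\le G(P+tX)-G(P)\le t[G(P^\star)-G(P)]-t(1-t)\|X\|^2.$$

For $t=1/(1+\kappa)$ the two bounds add up to $-t\Delta$. So one of the cycles gains at least $t\Delta/(mk)$, and it has at most $k$ rows.

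For part 2, put $\Lambda=4\sqrt{\kappa m\log k}$ and $p=e^{-\Lambda-2}/(8mk(1+\kappa))$. Along any two-row cycle, the slope of $Q$ at $P$ is at most $\Lambda$ in absolute value, by (2.4), and its second derivative is at most $8\kappa\le1/p$.

Suppose that some $P_{ic}<p$. Choose $c'$ with $P_{ic'}\ge1/k$ and $j$ with $P_{jc}\ge1/m$. Add $t$ to the entries $(i,c),(j,c')$ and subtract $t$ from $(i,c'),(j,c)$. For $0<t\le p$, the slope of $f$ is at most

$$\Lambda+1+\log(2p)+\log(2k)+\log(2m)\le-1.$$

The gain is thus at least $p\ge p\Delta/(mk)$.

Now suppose that all entries are at least $p$. Let $v$ be the largest absolute slope of $f$ along a two-row cycle, and let $u=\min(v,4)$. Subtract row and column constants from $\nabla f(P)$ so that its first row and column vanish. The remaining entries are bounded by $v$, so Remark 1 gives $\Delta\le mkv^2/4$. By (2.4), also $\Delta\le mku^2/4$. For steps of length at most $p/2$ along a two-row cycle, the second derivative of $f$ is at most $9/p$. A step of length $up/9$ along the steepest one therefore gains at least $u^2p/18\ge2p\Delta/(9mk)$. Since $36e^2<300$, both cases give the stated bound. □

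## 5. A lower bound for all selection rules

We need to control exponentially many steps without letting small errors accumulate. The following lemma does this. It is a relative of the boundedness theorems for products of projections (Aharoni et al., 1984; Meshulam, 1996). What matters here is that the error term is quadratic in $\eta$ and independent of the number of steps.

**Lemma 1.** *For every finite subset $\mathcal D$ of a Euclidean space there is a constant $\beta$ with the following property. Let $\eta>0$ and*

$$V^{r+1}=V^r+\sum_{D\in\mathcal D}\mu^r_DD+\xi^r,$$

*where $\mu_D^r\ge0$, and $\langle V^{r+1},D\rangle\le\eta$ whenever $\mu_D^r>0$. Then, for all $n$,*

$$\|V^n\|^2\le\|V^0\|^2+\beta\eta^2+2\sum_{r<n}\|V^{r+1}\|\,\|\xi^r\|.$$

**Proof:** By scaling we may take $\eta=1$. Let $F$ range over the subspaces spanned by subsets of $\mathcal D$, including $\{0\}$. Choose $a>0$ such that $\mathrm{dist}(D,F)\ge a$ whenever $D\in\mathcal D\setminus F$, and let $a'=\max_D\|D\|$. Choose $0=\beta_0<\beta_1<\cdots$ with

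$$a\sqrt{\beta_{j+1}-\beta_j}>a'\sqrt{\beta_j}+1.$$

The convex function

$$\Psi(V)=\max_F\,[\mathrm{dist}(V,F)^2+\beta_{\dim F}]$$

lies between $\|V\|^2$ and $\|V\|^2+\beta$, where $\beta=\max_F\beta_{\dim F}$.

Let $F$, of dimension $j$, attain the maximum at $V$. Write $V=V_1+V_2$ with $V_1\in F$ and $V_2\perp F$. Then $2V_2$ is a subgradient of $\Psi$ at $V$. Comparing $F$ with $\{0\}$ gives $\|V_1\|^2\le\beta_j$. If $\langle V_2,D\rangle>0$, then $D\notin F$, and comparing $F$ with $F+\mathbb RD$ gives

$$\frac{\langle V_2,D\rangle^2}{\mathrm{dist}(D,F)^2}\ge\beta_{j+1}-\beta_j.$$

In that case $\langle V,D\rangle\ge a\sqrt{\beta_{j+1}-\beta_j}-a'\sqrt{\beta_j}>1$.

At $V=V^{r+1}$ we therefore have $\langle V_2,D\rangle\le0$ whenever $\mu^r_D>0$. The subgradient inequality yields $\Psi(V^{r+1})\le\Psi(V^r)+2\|V^{r+1}\|\|\xi^r\|$. Summing over $r$ gives the result. □

**Theorem 2.** *For every $k\ge3$ there are $\gamma>0$ and $C_0$ such that the following holds for each $C\ge C_0$. There is a training set of $2k$ points of norm at most 2 in $\mathbb R^{k+1}$, two per class, on which, with the linear kernel, every sequence of admissible $(k-1)$-steps with $\max_{i,c}|P^0_{ic}-Y_{ic}|\le1/C$ satisfies*

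$$f(P^r)-f^\star\ge\gamma\qquad\text{for all } r\le e^{\gamma\sqrt C}.$$

The classes will be arranged in a ring, with two examples between each pair of neighbours. The optimum requires a small transfer of probability around the whole ring. A step on fewer than $k$ examples can contribute to it only through a shortcut across the ring. The weights built up by decreasing $f$ make all shortcuts exponentially narrow, and we show that this happens before the transfer can be made.

**Proof:** Constants in $O(\cdot)$ depend only on $k$. We use a small number $\delta>0$, chosen in terms of $k$, and then let $C\to\infty$. All $o(1)$ terms are uniform over the sequences and indices in the theorem.

*The training set.* Class indices are taken modulo $k$. For each $g$, group $g$ consists of an example $(g,0)$ with label $g$ and an example $(g,1)$ with label $g+1$. In their rows, call the entries in columns $g$ and $g+1$ *heavy*, and the others *light*. With $e_g$ denoting a unit vector in $\mathbb R^k$, put

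$$\hat x_{(g,0)}=(e_g,1),\qquad\hat x_{(g,1)}=(e_g,0).$$

For a circulation $X$, let $L_0X$ be the $(k+1)\times k$ matrix with columns $\sum_iX_{ic}\hat x_i$. For $g\le k$ its row $g$ is $X_{(g,0)}+X_{(g,1)}$, and we call the positions in this row heavy or light as before. Its last row is $\sum_gX_{(g,0)}$. Define circulations $T$ and $X^\circ$ by

$$T_{(g,0)}=-T_{(g,1)}=X^\circ_{(g,0)}=e_{g+1}-e_g,\qquad X^\circ_{(g,1)}=0.$$

Then $L_0T=0$. The matrix $\Theta=L_0X^\circ$ is supported on heavy positions, and $\|\Theta\|^2=2k$.

Let $\mathcal D$ be the finite set of matrices $L_0\Gamma$, where $\Gamma$ is a cycle with fewer than $k$ rows. Suppose that $D\in\mathcal D$ vanishes on the light positions. Then its row $g$ is $\theta_g(e_{g+1}-e_g)$ for some $\theta_g$. The column sums of $\Gamma$ force all $\theta_g$ to be equal. As $\Gamma$ misses a group, they are all zero.

Put generic positive numbers in the light positions of a $(k+1)\times k$ matrix $B$, and zeros elsewhere. After scaling $B$ up, every $D\in\mathcal D$ satisfies

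$$|\langle B,D\rangle|\ge1\qquad\text{or}\qquad\langle B,D\rangle=\langle\Theta,D\rangle=0.\tag{5.1}$$

Now subtract from each row of $B$ its mean. This changes no product $\langle B,L_0X\rangle$, since the rows of $L_0X$ sum to zero. In particular, $\langle B,\Theta\rangle=0$. Put

$$A=B-\delta\Theta.$$

The rows of $T$ span the vectors with zero sum, so $U^{\top}T=A$ for some $2k\times(k+1)$ matrix $U=O(1)$, with rows $u_i$. The inputs are

$$x_i=\hat x_i+C^{-1/2}u_i.$$

They have norm at most 2 for large $C$, and $LX=\sqrt C\,L_0X+U^\top X$.

*Reduced coordinates.* Define

$$V^r=\sqrt C\,L_0(P^r-Y),\qquad s_r=P^r_{(1,0),2}.$$

The light entries of $P^r-Y$ are nonnegative, so $\langle B,V^r\rangle\ge0$. Initially $V^0=o(1)$ and $s_0=o(1)$. Since $f(P^r)\le f(P^0)\le o(1)$, we have $L(P^r-Y)=O(1)$, and hence $V^r=O(1)$.

It follows that all light entries of $P^r$ are $O(C^{-1/2})$. The last row of $V^r$ then shows that the numbers $P^r_{(g,0),g+1}$ agree up to $O(C^{-1/2})$. The other rows of $V^r$ determine the rows $(g,1)$ of $P^r$ to the same accuracy. Thus

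$$P^r=Y+s_rT+O(C^{-1/2}),\qquad L(P^r-Y)=V^r+s_rA+O(C^{-1/2}).\tag{5.2}$$

Each step leaves some row unchanged, so $s_{r+1}-s_r=o(1)$. With $h(s)=-2k[s\log s+(1-s)\log(1-s)]$, we also get

$$f(P^r)=\tfrac12\|V^r+s_rA\|^2-h(s_r)+o(1).\tag{5.3}$$

Let $J$ be the least integer with $(1+\delta)^J\ge1/\delta$, and set

$$\sigma_j=\delta^3(1+\delta)^{j-J}\quad(0\le j\le J),\qquad\eta=\delta\sigma_0,\qquad\gamma=\frac{\eta}{2k}.$$

From now on we consider only iterates with index at most $e^{\gamma\sqrt C}$. We will show that they all have $V^r=O(\delta^3)$.

*The effect of one step.* Let $\lambda\Gamma$ be a term in the decomposition of $P^{r+1}-P^r$, and let $D=L_0\Gamma$. The entries increased by $\Gamma$ end at a value of at least $\lambda$, and all entries are at most 1. By (3.3) and (5.2),

$$1\ge\sqrt C\,\langle V^{r+1}+s_{r+1}A,D\rangle+k\log\lambda-O(1).$$

So either

$$\langle V^{r+1}+s_{r+1}A,D\rangle\le\eta,\tag{5.4}$$

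or $\lambda=O(e^{-2\gamma\sqrt C})$. Call the terms satisfying (5.4) *active*, and let $\xi^r$ be the contribution of the other terms to $V^{r+1}-V^r$. Then $\sum_r\|\xi^r\|=O(\sqrt Ce^{-\gamma\sqrt C})$. The last term in Lemma 1 is therefore $o(1)$ in each use below.

*The value of $s_r$ cannot fall far.* Let $r_j$ be the first index with $s_r\ge\sigma_j$, or $\infty$ if there is none. Up to $r_j$ we have $s_r\le\sigma_j+o(1)$, so active terms satisfy $\langle V^{r+1},D\rangle\le O(\sigma_j)$. Lemma 1 gives

$$\|V^r\|=O(\sigma_j)\qquad(r\le r_j).\tag{5.5}$$

If $r_J=\infty$, this is the bound we want. Assume that $r_J$ is finite.

For $r\ge r_j$ we have $f(P^r)\le f(P^{r_j})$. By (5.3) and (5.5), $h(s_r)\ge h(\sigma_j)-O(\sigma_j^2)$. Since $h'\ge1$ on $(0,1/4]$, this implies, for small $\delta$,

$$s_r\ge(1-\delta)\sigma_j\qquad(r\ge r_j).\tag{5.6}$$

*The ratio $\|V^r\|/s_r$ becomes small.* Define

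$$R_j(V)=\|V\|^2+2\sigma_j\langle B,V\rangle=\|V+\sigma_jB\|^2-\sigma_j^2\|B\|^2.$$

On the iterates, $\|V\|^2\le R_j(V)$ and $R_{j+1}(V)\le(1+\delta)R_j(V)$. For $r_j\le r<r_{j+1}$, (5.6) gives $s_{r+1}A=\sigma_jB+O(\delta\sigma_j)$. Active terms then satisfy $\langle V^{r+1}+\sigma_jB,D\rangle\le O(\delta\sigma_j)$. Applying Lemma 1 to the sequence $V^r+\sigma_jB$, we obtain

$$R_j(V^{r_{j+1}})\le R_j(V^{r_j})+O(\delta^2\sigma_j^2).$$

Hence the numbers $a_j=R_j(V^{r_j})/\sigma_j^2$ satisfy

$$a_{j+1}\le\frac{a_j+O(\delta^2)}{1+\delta}.$$

By (5.5), $a_0=O(1)$. The choice of $J$ now gives $a_J=O(\delta)$.

*The iterates are trapped after $r_J$.* Write $\sigma=\sigma_J=\delta^3$. We prove by induction on $r\ge r_J$ that every active term of the step from $P^r$ satisfies

$$\langle V^{r+1}+\sigma B,D\rangle\le\eta.\tag{5.7}$$

Suppose that this holds for the steps from $P^{r_J}$ up to $P^r$. One application of Lemma 1 to that whole stretch gives $R_J(V^r)=O(\delta\sigma^2)$. So $\|V^r\|=O(\sqrt\delta\,\sigma)$, with a constant independent of $r$.

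In the next step, each cycle with $\langle B,D\rangle\le-1$ decreases a light entry. By conformality, the total weight of these cycles is at most the sum of the light entries of $P^r$, which is $O(C^{-1/2}\|V^r\|)$. They therefore contribute $O(\|V^r\|)$ to $V^{r+1}-V^r$. By (5.1), all other cycles have $\langle A,D\rangle\ge0$ for small $\delta$, so the active ones have $\langle V^{r+1},D\rangle\le\eta$. Apply Lemma 1 to this single step, adding the active terms of the first kind to the starting vector. It gives $\|V^{r+1}\|=O(\sqrt\delta\,\sigma)$. For small $\delta$, then,

$$|\langle V^{r+1},D\rangle|+\eta<\sigma/4\qquad\forall D\in\mathcal D.$$

By (5.1) there are three cases.

- If $\langle B,D\rangle\ge1$, then $\langle A,D\rangle\ge1/2$, and $s_{r+1}\ge\sigma/2$ by (5.6). So (5.4) fails and the term is not active.
- If $\langle B,D\rangle\le-1$, the left side of (5.7) is negative.
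- If $\langle B,D\rangle=\langle A,D\rangle=0$, then (5.7) coincides with (5.4).

This completes the induction. Together with (5.5), it shows that $V^r=O(\delta^3)$ throughout.

*The remaining error.* Let $\bar s$ minimize $\psi(s)=\frac12s^2\|A\|^2-h(s)$ on $[0,1]$. From $h'(\bar s)=\bar s\|A\|^2=O(1)$ we see that $\bar s\le1/2$, and that $\bar s$ has a positive lower bound independent of $\delta$. By (5.3),

$$f(P^r)\ge\psi(\bar s)-O(\delta^3).$$

On the other hand, $\bar P=Y+\bar sT+\delta\bar sC^{-1/2}X^\circ$ is feasible for large $C$, and $L(\bar P-Y)=\bar sB+o(1)$. Since $\|A\|^2=\|B\|^2+2k\delta^2$,

$$f^\star\le f(\bar P)=\psi(\bar s)-k\delta^2\bar s^2+o(1).$$

For small $\delta$ and large $C$, the difference is at least $\delta^3\ge\gamma$. □

*Remark 3.* In this example $m=2k$ and $\kappa\le4C$. By Theorem 1, the best 2-steps from $P=Y$ bring the error below $\gamma$ in $\exp(O(\sqrt C))$ steps, and the best $k$-steps do so in $O(C)$ steps. Also, by (2.2), the duality gap $E+Cf(P^r)$ is at least $\gamma C$ during the period covered by Theorem 2, while the optimal value of $E$ is $O(C)$. A stopping test on the relative duality gap with a small enough fixed tolerance is thus not passed in that period.

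## 6. The local rate on a given training set

We now identify the training sets on which small working sets are slow near the optimum. For $q\ge2$, let $N_q$ be the least $N$ such that, from every feasible point in some neighbourhood of $P^\star$, some sequence of at most $N$ exact $q$-steps reduces $f-f^\star$ by at least half.

Define

$$d_{ic}=-\log P^\star_{ic},\qquad S_t=\{(i,c):d_{ic}\le t\}.$$

For a set $S$ of entries, let $\mathcal C(S)$ be the space of circulations supported in $S$. Let $\mathcal C_q(S)$ be the subspace spanned by those with at most $q$ nonzero rows. Put

$$\ell_q=\min\{\ell\ge0:\ \mathcal C(S_t)\subseteq\mathcal C_q(S_{t+\ell})\ \ \forall t\}.\tag{6.1}$$

This number is finite, because two-row cycles span all circulations. By (3.2), it is zero for $q\ge k$.

*Remark 4.* Let $\mathcal K_t$ be the simplicial complex in which a set of classes is a face if some training example gives each of them fitted probability at least $e^{-t}$. This is a Dowker complex (Dowker, 1952; Chowdhury & Mémoli, 2018). We have

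$$H_1(\mathcal K_t;\mathbb R)\cong\mathcal C(S_t)/\mathcal C_2(S_t).$$

To see this, send an oriented edge $(c,c')$ to the matrix with $e_{c'}-e_c$ in the row of an example that witnesses it. Changing the witness adds a two-row cycle, and the boundary of a triangle with a common witness goes to zero. Conversely, write each row of a circulation as the boundary of a 1-chain in that example's simplex, and add these chains. The resulting homology class does not depend on the choices, and it is zero for a two-row circulation. These maps are mutually inverse and commute with increasing $t$. So $\ell_2$ is the length of the longest bar in the one-dimensional barcode of $\{\mathcal K_t\}$, or zero if there is no bar.

For three classes the only possible hole is an empty triangle, and

$$e^{\ell_2}=\frac{\min_{c\ne c'}\max_i\min(P^\star_{ic},P^\star_{ic'})}{\max_i\min_cP^\star_{ic}}.\tag{6.2}$$

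This ratio is large when every two classes are confused at some example, but no example confuses all three.

Constants in $O(\cdot)$ again depend only on $k$.

**Lemma 2.** *Let $2\le q\le k$, and let $\Gamma$ be a cycle supported in $S$.*

1. *If $\Gamma\in\mathcal C_q(S)$, then $\Gamma$ is a sum of $O(1)$ circulations of norm $O(1)$, each supported in $S$ and on at most $q$ rows.*
2. *Otherwise there is a matrix $\Phi$ with entries $O(1)$ such that $\langle\Phi,\Gamma\rangle=1$ and $\Phi\perp\mathcal C_q(S)$.*

**Proof:** Call two rows equivalent if they meet $S$ in the same columns. Keep the rows of $\Gamma$ and one row from each equivalence class, and let $S'$ be the restriction of $S$ to these at most $k+2^k$ rows. Let $\pi$ be the linear map that merges each discarded row into a fixed equivalent kept row by addition. It fixes $\Gamma$ and maps $\mathcal C_q(S)$ into $\mathcal C_q(S')$. So $\Gamma\in\mathcal C_q(S)$ if and only if $\Gamma\in\mathcal C_q(S')$.

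For given $k$ there are finitely many triples $(S',\Gamma,q)$ up to renaming rows, so both statements hold for $S'$ with uniform constants. A decomposition for $S'$ is also one for $S$. If $\Phi'$ works for $S'$, define $\Phi$ by $\langle\Phi,X\rangle=\langle\Phi',\pi X\rangle$. Each row of $\Phi$ is a row of $\Phi'$. □

**Theorem 3.** *There is a constant $c_k$ such that, for every training set with $k$ classes and every $2\le q\le k$,*

$$\frac{e^{\ell_q}}{c_k(1+\kappa)}\le N_q\le c_k\,m\,(\kappa+e^{\ell_q}).$$

**Proof:** Give the circulations the Hessian norm

$$\|X\|_\star^2=\|LX\|^2+\sum_{i,c}e^{d_{ic}}X_{ic}^2.$$

For a set $I$ of at most $q$ rows, let $\Pi_I$ be the orthogonal projection, in this norm, onto the circulations supported on $I$. Define

$$\rho=\min_{\|X\|_\star=1}\ \max_I\|\Pi_IX\|_\star^2\in(0,1].$$

We first show that

$$\frac1{12\rho}\le N_q\le\frac2\rho.\tag{6.3}$$

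We have $f(P^\star+X)-f^\star=\frac12\|X\|_\star^2+o(\|X\|^2)$. By the implicit function theorem, the exact step on $I$ sends $X$ to $X-\Pi_IX+o(\|X\|)$. The best step thus multiplies the error by at most $1-\rho+o(1)$, and $\lceil1/\rho\rceil$ steps halve it close to $P^\star$.

Conversely, let $X^0$ attain the minimum defining $\rho$, and consider the starts $P^\star+tX^0$ with $t\to0$. There are finitely many sequences of at most $N_q$ sets. So for one of them, of length $n$, the recursion $X^{r+1}=X^r-\Pi_{I_r}X^r$ ends with $\|X^n\|_\star^2\le1/2$. By Pythagoras' theorem, $\sum_r\|\Pi_{I_r}X^r\|_\star^2\le1$. Hence

$$1-\frac1{\sqrt2}\le\langle X^0,X^0-X^n\rangle_\star=\sum_{r<n}\langle\Pi_{I_r}X^0,\Pi_{I_r}X^r\rangle_\star\le\sqrt{n\rho},$$

which proves (6.3). It remains to estimate $\rho$. Write $\ell=\ell_q$.

To bound $\rho$ from below, we use a stable decomposition, as in the theory of subspace correction (Xu, 1992). Decompose a circulation $X$ as in (3.2), and let $t_j\ge0$ be the largest $d_{ic}$ on $\Gamma_j$. Conformality gives $\sum_j\lambda_j^2e^{t_j}\le\|X\|_\star^2$. By (6.1) and Lemma 2, $\lambda_j\Gamma_j$ is a sum of $O(1)$ circulations on at most $q$ rows, each with squared Hessian norm $O(\lambda_j^2(\kappa+e^{t_j+\ell}))$. Thus $X=\sum_aX_a$, with $O(m)$ such terms, and $\sum_a\|X_a\|_\star^2=O(\kappa+e^\ell)\|X\|_\star^2$. Then

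$$\|X\|_\star^2=\sum_a\langle X,X_a\rangle_\star\le\max_I\|\Pi_IX\|_\star\sum_a\|X_a\|_\star,$$

and the Cauchy–Schwarz inequality gives $1/\rho=O(m(\kappa+e^\ell))$.

To bound $\rho$ from above, we may assume $\ell>0$, since $\rho\le1$. By the minimality of $\ell$, there are $t\ge0$ and a cycle $\Gamma$ in $S_t$ with $\Gamma\notin\mathcal C_q(S)$, where $S=\{(i,c):d_{ic}<t+\ell\}$. Take $\Phi$ from Lemma 2, and let $X$ be the circulation with $\langle X,X'\rangle_\star=\langle\Phi,X'\rangle$ for all circulations $X'$. As $\langle X,\Gamma\rangle_\star=1$,

$$\|X\|_\star^{-2}\le\|\Gamma\|_\star^2=O((1+\kappa)e^t).$$

Let $X'$ be a circulation on at most $q$ rows, and decompose it conformally. The cycles inside $S$ are orthogonal to $\Phi$. The others have total weight at most

$$\sum_{(i,c)\notin S}|X'_{ic}|\le k\,e^{-(t+\ell)/2}\|X'\|_\star.$$

Therefore $\|\Pi_IX\|_\star^2=O(e^{-t-\ell})$ for every $I$, and $\rho=O((1+\kappa)e^{-\ell})$. □

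The last theorem shows how large $\ell_q$ can be.

**Theorem 4.** *Let $2\le q<k$.*

1. *Every training set has $\ell_q\le\sqrt{8\kappa m(\log k)/q}$.*
2. *If $2k$ divides $m$ and $\kappa m$ is sufficiently large in terms of $k$, there is a problem with these values of $m$ and $\kappa$, and with the linear kernel on $\mathbb R^k$, for which $\ell_q\ge\frac18\sqrt{\kappa m/k}$.*

**Proof:** For part 1, let $\ell$ denote the stated bound. Set aside the $q-1$ classes with largest $\|w_c^\star\|$, and call the others small. Small classes have $\|w_c^\star\|\le\|w^\star\|/\sqrt q$. Let $c_0$ be a small class with least $b_c^\star$. For every small $c$ and every $i$, (2.4) gives

$$d_{ic_0}-d_{ic}=(w^\star_c-w^\star_{c_0})\cdot z_i+b^\star_{c_0}-b^\star_c\le\ell.$$

Given $X\in\mathcal C(S_t)$, move each other small column into column $c_0$. Each move subtracts a circulation on two columns, and what remains is a circulation on at most $q$ columns. All of these are supported in $S_{t+\ell}$, and their conformal cycles have at most $q$ rows. So $X\in\mathcal C_q(S_{t+\ell})$.

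For part 2, take $C=1$, $n=m/(2k)$, $\nu=\sqrt{(\log2)/(4n)}$ and $a=\sqrt{\kappa/2-\nu^2}$. For large $\kappa m$ we have $a\ge\nu$. For each $g$ modulo $k$, let group $g$ contain $n$ copies of each of the two points

$$a(e_g+e_{g+1})\pm\nu(e_g-e_{g+1}),$$

with label $g$ for the plus sign and $g+1$ for the minus sign. Each point has squared norm $\kappa$. Define heavy and light entries as in Section 5.

Let $\tilde P$ give probability $2/3$ to the label and $1/3$ to the other heavy class. It is feasible, and $w(\tilde P)$ is $2n\nu/3$ times the Laplacian matrix of the ring. The scores $w_c(\tilde P)\cdot x_i$ in group $g$ form the vectors

$$\tau(e_g+e_{g+1}-e_{g-1}-e_{g+2})\pm\frac{\log2}6(3e_g-3e_{g+1}-e_{g-1}+e_{g+2}),$$

where

$$\tau=\frac{2n\nu a}3=\frac16\sqrt{(\log2)(\kappa m/k-\log2)}.$$

The heavy scores are $\tau\pm\frac12\log2$, and the light scores are at most 0. With $b=0$, the two heavy probabilities in (1.1) have the same ratio as in $\tilde P$. Using (2.2) first with $P^\star$ and then with $\tilde P$, we get

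$$\tfrac12\|w(\tilde P)-w^\star\|^2\le E(w(\tilde P),0)+f(\tilde P)\le mke^{-\tau}.$$

The optimal scores therefore differ from those above by at most $\sqrt{2\kappa mke^{-\tau}}$, which is at most 1 for large $\kappa m$. By cyclic symmetry and the uniqueness of $P^\star$, all $b_c^\star$ are equal. Hence $d_{ic}\le\log k+3$ on heavy entries, and $d_{ic}\ge\tau-2$ on light entries.

For a circulation on heavy entries, the sum of column $g+1$ over group $g$ does not depend on $g$. This common value is zero if the circulation has fewer than $k$ nonzero rows. It is nonzero for a cycle that goes around the ring. Thus $\ell_q\ge\tau-\log k-5$, and the claim follows because $\sqrt{\log2}/6>1/8$. □

By Theorems 3 and 4, for fixed $2\le q<k$, $\kappa\ge1$ and large $m$ divisible by $2k$, the largest value of $N_q$ is $\exp(\Theta(\sqrt{\kappa m}))$. The local slowdown can therefore occur with a bounded kernel and fixed $C$, as the number of examples grows.

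## 7. Conclusion

We have shown that exact dual decomposition for $k$-category kernel logistic regression with unregularized biases admits a polynomial iteration bound precisely when the working sets may contain $k$ examples. The pairs used by Keerthi et al. (2005) meet this requirement for two classes. With more classes, pair updates can still converge, but on some training sets every choice of pairs is exponentially slow. Near the optimum, Theorem 3 identifies these training sets from the fitted probabilities.

The results have three limitations. The constants in Theorems 2 and 3 depend on $k$ and have not been optimized. The lower bound from zero dual variables uses $m=2k$, and the factor $\sqrt m$ in the exponent is established only for suitable starts near the optimum. Steps that violate (3.3), such as strongly over-relaxed ones, are not covered, and we do not know whether they can give a polynomial bound with pairs.
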